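# The Minimax Exponent for Nonparametric Regression Under Dependent Symmetric Stable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an $s$-Hölder trend at an interior point. The errors form a causal moving average of symmetric $\alpha$-stable variables, $0<\alpha<2$, whose unknown coefficients are $O(j^{-\beta})$ with $\beta>1/\alpha$. We determine the exponent $\rho$ of the minimax rate. Once its tuning constant is small enough, an estimator that uses neither $\alpha$ nor $\beta$ and needs no invertibility attains $n^{-\rho}$ up to an arbitrarily small power of $n$. With bandwidths chosen from $\alpha$ and $\beta$, the rate $n^{-\rho}$ is attained exactly in one of two regimes. It is attained exactly in both if $\beta\ne1$ and the filter has an inverse with polynomially summable coefficients. For $s=2$ the rate is faster than that of local least absolute deviations in both long memory cases of Peng and Yao (2004). If the coefficients are asymptotically a power with $\beta\ne1$, and have nonzero sum when $\beta>1$, suitable bandwidths give normal limits. In particular, for every $\alpha$ there are invertible long memory models with rate $n^{-2/5}$ and a normal limit.

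*Keywords:* heavy tail, linear process, long memory, minimax rate, robust filtering, stable distribution, trend.

*Short title.* Minimax regression with stable errors

## 1 Introduction and Models

Serial dependence limits the accuracy with which a trend can be recovered from a time series. For Gaussian errors the loss caused by long memory is well understood (Hall and Hart 1990, Wang 1996). For errors with infinite variance, limit laws are known for several smoothers, but these do not tell us whether another method could do better. We address that question in the model

$$Y_t=m(t/n)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j\ge0}c_jZ_{t-j},\qquad t=1,\dots,n,\tag{1.1}$$

where the $Z_t$ are independent with $Ee^{i\lambda Z_t}=\exp\{-|\sigma\lambda|^\alpha\}$ and $0<\alpha<2$. Shifting the time index of $Z$ and changing $\sigma$, we may take $c_0=1$. We assume $c_j=O(j^{-\beta})$ with $\beta>1/\alpha$, and put

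$$\kappa=\beta-1/\alpha,\qquad\theta=\min(\beta,1)-1/2 .$$

Peng and Yao (2004, Theorem 2.1) analysed the local linear least absolute deviations (LLAD) estimator with bandwidth $h$ for twice continuously differentiable $m$. Under short memory, $\sum|c_j|^{\alpha/2}<\infty$, it is asymptotically normal and reaches the rate $n^{-2/5}$. Suppose instead that $c_j\sim b_0j^{-\beta}$ with $1/\alpha<\beta<2/\alpha$ and $\beta\neq1$. Their limit is then a non-normal stable law at the scale $(nh)^{-\kappa_0}$, where $\kappa_0=\kappa/\max(\beta,1)$. Balancing this against the bias $h^2$ gives the rate $n^{-\rho_0}$, with $1/\rho_0=1/2+1/\kappa_0$.

We show that this rate can always be improved, and we find by how much. For trends of smoothness $s$ the minimax exponent is

$$\rho=\min(\rho_1,\rho_2),\qquad \frac1{\rho_1}=\frac1s+\frac1\theta,\qquad\frac1{\rho_2}=\frac1{s+1/\alpha}+\frac1\kappa .\tag{1.2}$$

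Here $\rho_1$ is the exponent familiar from Gaussian errors, while $\rho_2$ reflects the cost of learning the coefficients at long lags. In the two long memory cases above we have $\kappa_0<\theta$ and $\kappa_0\le\kappa$, so $\rho>\rho_0$ when $s=2$. For example, if $\alpha=1/2$ and $\beta=5/2$ then $\rho_0=2/11$ and $\rho=2/5$. Our estimator recovers the large innovations and subtracts their effect from a local average. The recovery does not require an invertible filter.

The stable limits of LLAD rest on Koul and Surgailis (2001) and Surgailis (2002). Chan and Zhang (2009) and Honda (2013) treated local M-estimation and local quantile regression with errors of this kind. Liu, Xiong and Xu (2023) and Xiong, Xu and Yu (2025) extended the underlying limit theory, the latter to $\beta=1$ and $\alpha\beta=2$. These works describe particular statistics. For parametric fractional ARIMA models, see Kokoszka and Taqqu (1996) on stable innovations and Hallin et al. (1999) on efficient regression. We know of no earlier minimax result for (1.1) with unknown long memory coefficients.

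Several of our tools have precedents. Bounded transforms of prediction residuals are used in robust filtering (Masreliez 1975, Martin and Thomson 1982), and state estimation by feasibility goes back to Schweppe (1968). Davis and Resnick (1985) showed that a heavy tailed moving average traces out its coefficients near an extreme. Press (1972) estimated $\alpha$ from the empirical characteristic function, and Jacod and Todorov (2014) removed bias due to stable jumps by combining several frequencies. Our bandwidth selection follows Lepski (1990).

## 2 Estimators and Main Results

Fix $x\in(0,1)$, $s>0$ and $L\geq2$, with $[x-1/L,x+1/L]\subset(0,1)$. We use the following conditions.

(C1) On this interval, $m$ and its derivatives of order less than $s$ are bounded by $L$, and $m^{(\lceil s\rceil-1)}$ is Hölder of order $s+1-\lceil s\rceil$ with constant $L$.

(C2) $c_0=1$, $|c_j|\le L(1+j)^{-\beta}$ with $\beta>1/\alpha$, and $1/L\le\sigma\le L$.

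(C3) The power series $1/\sum c_jz^j=\sum a_jz^j$ satisfies $\sum(1+j)^{1/L}|a_j|\le L$.

For some $L$, both long memory cases of Peng and Yao satisfy (C1) with $s=2$ and (C2). Condition (C3) is imposed only where stated. For large $L$ it holds for causal invertible fractional ARIMA models with $0<d<1-1/\alpha$, where $\beta=1-d$.

The tuning constant is a small $\eta>0$ with $1/\eta$ an integer. Put $\delta=\eta^2$ and $k=\eta^{-4}$. The integer bandwidths $N=nh$ and $M$ satisfy

$$n^{\sqrt\eta}\le2N\le M\le n^{1-3\eta}.\tag{2.1}$$

Take weights $w_j=O(1/N)$, $|j|\le N$, with $\sum w_j=1$ and $\sum j^iw_j=0$ for $1\le i<s$. Set $c_j=0$ for $j<0$, and define

$$\bar Y_t=\sum_jw_jY_{t+j},\qquad \bar m_t=\sum_jw_jm\{(t+j)/n\},\qquad v_i=\sum_jw_jc_{i+j}.$$

Then $\bar Y_t=\bar m_t+\sum_iv_iZ_{t-i}$. We write $*$ for convolution and $\iota$ for the unit impulse at zero. Ties and undefined cases below are settled by any fixed measurable rule.

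Let $t_0=\lfloor nx\rfloor$ and $B=\lfloor\eta n/(6k+9)\rfloor$. Just after time $t_0-\lfloor\eta n\rfloor$, place $2k+1$ consecutive *pilot blocks* of length $3B$, followed by an interval $I_1$ of length $3B$. Let $I_2=(t_0-6M,t_0+M]$.

**Step 1: pilot estimates.** In each pilot block let $t^*$ maximise $|Y_t|$ over the middle third. Let $\tau$ be the first $t\in[t^*-\log^7n,t^*]$ with $|Y_t|>n^{1/4}$. For $0\le j\le B$, let $\tilde c_j$ be the median of $Y_{\tau+j}/Y_\tau$ over the blocks, and put $\tilde c_j=0$ otherwise. Let $\hat\phi(\lambda)$ be the average of $\cos\lambda(Y_t-Y_{t-1})$ within the first block. Let $\hat\alpha$ be $\log_2\{\log\hat\phi(2)/\log\hat\phi(1)\}$, truncated to $[\eta,2]$.

**Step 2: a score function.** Define coefficients $g_l$ by

$$Q(y)=\sum_lg_ly^l=\prod_{\substack{0\le i,j\le k\\(i,j)\ne(0,0)}}\left(\frac{y-2^{-i\hat\alpha-2j}}{1-2^{-i\hat\alpha-2j}}\right)^k.$$

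With $\lambda_l=2^{-l}$, put

$$\psi(z;A)=\sum_lg_l\exp(A\lambda_l^{\hat\alpha})\frac{\sin\lambda_lz}{\lambda_l},\qquad\psi_T(z)=T\psi(z/T;0).$$

**Step 3: innovations.** This step is run separately on $I=I_1$ and $I=I_2$, with $\hat Z_t=0$ outside $I$. A *pass at level $T$* takes predictions $p_t$ and returns

$$\hat Z_t=Y_t-p_t-\psi_T(Y_t-p_t),\qquad U_t=Y_t-(\tilde c*\hat Z)_t,\qquad t\in I.$$

The first pass has $T=n^{1/\eta}$ and $p_t=0$.

Let $\ell=\lceil n^{8\delta}\rceil$. Call a sequence *sparse* if it has at most $k$ nonzero terms among any $2k\ell+1$ consecutive ones. After a pass at level $T$, choose for each $t$, using only $(U_u)_{u<t}$, a sparse $z^{(t)}$ supported in $I\cap(-\infty,t)$ such that

$$\Big|U_u-\sum_{j=0}^\ell\tilde c_jz^{(t)}_{u-j}\Big|\le Tn^{-3\delta}\quad\text{for all }u\in I,\ u<t.\tag{2.2}$$

The next pass has level $Tn^{-\delta}$ and predictions

$$p_t=\sum_{j\ge1}\tilde c_j\hat Z_{t-j}+\sum_{j=1}^\ell\tilde c_jz^{(t)}_{t-j}.$$

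Stop after the pass at level $n^\eta$, and keep its output. The number of passes does not depend on $n$.

**Step 4: the estimator.** Let $\hat\tau$ maximise $|\hat Z_t|$ over the middle third of $I_1$. Let $(\hat v,\hat q)$ minimise

$$\sum_{|t-\hat\tau|\le2M}\Big\{\bar Y_t-q(t)-\sum_{|i|\le M}d_i\hat Z_{t-i}\Big\}^2$$

over vectors $d$ and polynomials $q$ of degree less than $s$. Define

$$\hat m(x)=\bar Y_{t_0}-\sum_{|i|\le M}\hat v_i\hat Z_{t_0-i}.\tag{2.3}$$

**Step 5: a refinement for invertible filters.** Let $\hat a$ minimise $\|d*\tilde c-\iota\|_2$ over $d=(d_0,\dots,d_{2M})$ with $d_0=1$, $\sum d_j=0$ and $\|d\|_1\le\log n$. For $t\in I_2$ with $t>t_0-3M$, put

$$p_t^*=\sum_{j\ge1}\tilde c_j\hat Z_{t-j}-\sum_{j\ge1}\hat a_jU_{t-j}.$$

Let $\hat A$ be minus the logarithm of the average of $\cos(Y_t-p_t^*)$ over $(t_0-3M,t_0-2M]$. Define $\hat m^*(x)$ by (2.3), with $\hat Z_t$ replaced by

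$$\hat Z_t^*=Y_t-p_t^*-\psi(Y_t-p_t^*;\hat A).$$

**Step 6: data-driven bandwidths.** Let $r$ range over the multiples of $\eta$ in $[\sqrt\eta,s/(2s+1)]$. Let $r'$ be the least multiple of $\eta$ not below $r/(s+1/\hat\alpha)$. Let $\hat m_r$ be (2.3) with $N=\lceil n^{1-r/s}\rceil$ and $M=\max(2N,\lceil n^{1-r'}\rceil)$. Put $\check m(x)=\hat m_{\hat r}$, where $\hat r$ is the largest $r$ such that $|\hat m_r-\hat m_{u}|\le2n^{\sqrt\eta-u}$ for all grid points $u<r$. This estimator depends only on $x$, $s$, $\eta$ and the choice of weights.

**Theorem 2.1.** Let (C1) and (C2) hold, and let $\eta\le\eta_0(\alpha,\beta,s,L)$. In (i) and (ii) take $N=\lceil n^{s/(s+\theta)}\rceil$ and

$$M=\max\{2N,\lceil n^{(s+1/\alpha)/(s+\beta)}\rceil\}.\tag{2.4}$$

The bounds in (i)–(iii) are uniform over the $(m,c,\sigma)$ satisfying the stated conditions.

(i) $\hat m(x)-m(x)=O_p(n^{\eta-\rho_1}+n^{-\rho_2})$. If $\rho_2<\rho_1$, this is $O_p(n^{-\rho})$.

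(ii) If (C3) holds and $\beta\ne1$, then $\hat m^*(x)-m(x)=O_p(n^{-\rho})$.

(iii) $\check m(x)-m(x)=O_p(n^{2\sqrt\eta-\rho})$.

(iv) There is $b>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{(m,c,\sigma)}P\{|\tilde m-m(x)|>bn^{-\rho}\}\ge1/3,$$

where the infimum is over all estimators and the supremum is subject to (C1) and (C2). If $\rho_1\le\rho_2$ and $L$ is large enough, this remains true when (C3) is also imposed.

For the limit distributions, set $T=n^\eta$. Let $\psi_T^\circ$ and $\psi^\circ$ denote $\psi_T$ and $\psi(\cdot;\sigma^\alpha)$ with $\hat\alpha$ replaced by $\alpha$. Put

$$\omega_n^2=E\psi_T^\circ(Z_0)^2,\qquad\omega^2=E\psi^\circ(Z_0)^2,\qquad R_n=(M/n)^{s+1/\alpha}+M^{-\kappa}.$$

**Theorem 2.2.** Fix a model satisfying (C1) with $s=2$ and (C2), with $\ddot m$ continuous near $x$. Suppose $c_j\sim b_0j^{-\beta}$, where $b_0\ne0$ and $\beta\ne1$, and suppose $\sum c_j\ne0$ if $\beta>1$. Let $w_j\propto K(j/N)$ for a symmetric Lipschitz density $K$ supported in $[-1,1]$. Put $\sigma_0^2=\int u^2K(u)du$ and

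$$\nu^2=\begin{cases}(\sum c_j)^2\int K^2,&\beta>1,\\ b_0^2\int\{\int_{u>-y}K(u)(u+y)^{-\beta}du\}^2dy,&\beta<1.\end{cases}$$

Let $\eta\le\eta_0$, and assume (2.1), $h^2=O\{(nh)^{-\theta}\}$ and $R_n=o\{(nh)^{-\theta}\}$.

(i) We have $\omega_n\asymp n^{\eta(1-\alpha/2)}$ and

$$\omega_n^{-1}(nh)^\theta\{\hat m(x)-m(x)-\tfrac12h^2\sigma_0^2\ddot m(x)\}\xrightarrow{d}N(0,\nu^2).$$

(ii) If (C3) holds, then $0<\omega<\infty$ and

$$(nh)^\theta\{\hat m^*(x)-m(x)-\tfrac12h^2\sigma_0^2\ddot m(x)\}\xrightarrow{d}N(0,\omega^2\nu^2).$$

**Remark.** (i) With $M$ as in (2.4) and $\eta$ small, Theorem 2.2 allows $(nh)^\theta\asymp n^r$ whenever $0<r\le\rho_1$ and $r<\rho_2$. Under (C3), a normal limit at the rate $n^{-2/5}$ is therefore available when

$$\beta>\max\Big\{1,\ \frac1\alpha+\frac{4\alpha+2}{8\alpha+5}\Big\}.$$

For every $\alpha\in(0,2)$ this range contains long memory values $\beta<2/\alpha$.

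(ii) Theorem 2.1 covers $\beta=1$, $\alpha\beta=2$ and oscillating coefficients. For $\beta\ne1$, the filters used in the lower bound satisfy $c_j\sim b_0j^{-\beta}$.

(iii) When $\rho_1\le\rho_2$ and either (C3) fails or $\beta=1$, we determine the exponent but not the exact rate. The proofs use exact stability of the innovations. The constants depend heavily on $\eta$, and we make no claim about efficiency or finite sample performance.

## 3 Proofs

In the upper bounds we assume (C1), (C2) and (2.1). We take $\eta$ small enough, in terms of $\alpha,\beta,s,L$, for the finitely many inequalities between exponents used below. Constants $C$ may depend on these parameters, on $\eta$ and on the bound for $Nw_j$, but not on $(m,c,\sigma)$.

We write $A_n\preceq b_n$ for $A_n=O_p(b_n\log^Cn)$, and "w.h.p." for "with probability tending to one". Let $\mathcal F_t$ be the $\sigma$-field generated by $(Z_u)_{u\le t}$. We use the bounds

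$$P(|Z_0|>y)\le Cy^{-\alpha},\qquad E\min(Z_0^2,y^2)\le Cy^{2-\alpha},\tag{3.1}$$

and the fact that $\sum d_uZ_u$ has the law of $\|d\|_\alpha Z_0$.

Suppose $\xi_t$ are martingale differences bounded by $CT$, $T\ge1$, with conditional variances at most $CT^{2-\alpha}$. Freedman's (1975) inequality and a union bound give

$$\Big|\sum d_t\xi_t\Big|\preceq T\|d\|_\infty+T^{1-\alpha/2}\|d\|_2\le2T\|d\|_2,\tag{3.2}$$

simultaneously for polynomially many weight sequences $d$ known at the initial time.

**Lemma 3.1.** For deterministic $d$, $\sum d_u^2Z_u^2=O_p(\|d\|_\alpha^2)$. For polynomially many deterministic sequences with $|d^{(t)}_u|\le d_u$, we have $\max_t|\sum_u d_u^{(t)}Z_u|\preceq\|d\|_\alpha$. In particular, for $D\ge1$,

$$\max_{t_1+D\le t\le n}\Big|\sum_{u\le t_1}c_{t-u}Z_u\Big|\preceq D^{-\kappa}.\tag{3.3}$$

**Proof.** By (3.1),

$$P\Big(\sum d_u^2Z_u^2>y^2\Big)\le\sum E\min(1,d_u^2Z_u^2/y^2)\le C\|d\|_\alpha^\alpha y^{-\alpha}.$$

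Given the moduli $|Z_u|$, the signs are independent and symmetric. Hoeffding's inequality then gives the second claim. For (3.3), take $d_u=L(D+t_1-u)^{-\beta}$, $u\le t_1$. ∎

**Lemma 3.2.** W.h.p., $|\hat\alpha-\alpha|\le n^{-\delta}$ and

$$\|\tilde c-c\|_\infty\le Cn^{3\delta-1/\alpha},\qquad\|\tilde c-c\|_2\le Cn^{3\delta+1/2-1/\alpha}.$$

**Proof.** The variable $e_t=\varepsilon_t-\varepsilon_{t-1}$ is symmetric stable with scale $\sigma'\in[1/L,C]$, so $E\cos\lambda e_t=\exp\{-(\sigma'\lambda)^\alpha\}$. Removing the lags $\ge j$ from $e_t$ makes it independent of $e_{t-j}$. Since $|\cos y-\cos y'|\le2|y-y'|^{\alpha/2}$, this changes $\cos\lambda e_t$ by at most $Cj^{-\kappa\alpha/2}$ in $L^1$, for $\lambda=1,2$. The covariances of $\cos\lambda e_t$ thus decay polynomially. The increments of the trend are $O(n^{-\min(s,1)})$. Chebyshev's inequality gives the claim about $\hat\alpha$.

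For a pilot block $J$, put

$$\varepsilon_t^J=\sum_{u\in J}c_{t-u}Z_u,\qquad\mathcal H=\{u\in J:|Z_u|>n^{1/\alpha-\delta}\}.$$

By (3.3), $\max_{t\in J}|Y_t-\varepsilon_t^J|\preceq1$. Call $J$ *bad at lag* $j\in\mathbb Z$ if $|\varepsilon^J_{u+j}-c_jZ_u|>n^{2\delta}$ for some $u\in\mathcal H$. This difference is independent of $Z_u$ and has bounded scale. So $J$ is bad at a given lag with probability at most

$$Cn\cdot n^{-1+\alpha\delta}\cdot n^{-2\alpha\delta}=Cn^{-\alpha\delta},$$

independently for different blocks. As $\alpha\delta k>1$, the following hold w.h.p.: no block is bad at a lag with $|j|\le\log^7n$, and at each lag $0\le j\le B$ at most $k$ blocks are bad.

We next show that $\tau\in\mathcal H$ w.h.p. The middle third of $J$ contains w.h.p. an innovation of modulus above $2n^{1/\alpha}/\log n$, and then $|Y_{t^*}|\ge n^{1/\alpha}/\log n$. By Hoeffding's inequality and Lemma 3.1, w.h.p.

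$$|\varepsilon_t^J|\le\log n\Big(\sum_{u\in J}c_{t-u}^2Z_u^2\Big)^{1/2}\ \text{ for all }t\in J,\qquad\sum_{u\in J}Z_u^2\le n^{2/\alpha}\log^2n.$$

If $[t-\log^7n,t]$ does not meet $\mathcal H$, these bounds and $\beta>1/2$ give

$$|\varepsilon_t^J|\le C\log n\,\{n^{1/\alpha-\delta}+n^{1/\alpha}(\log n)^{-5/2}\}=o(n^{1/\alpha}/\log n).$$

Hence $[t^*-\log^7n,t^*]$ contains some $u\in\mathcal H$. Because $J$ is not bad at small lags, $|Y_u|>n^{1/4}$, while $|Y_t|\le2n^{2\delta}$ for $u-\log^7n\le t<u$. Therefore $\tau=u$.

If $J$ is not bad at lag $j\in[0,B]$, then $Y_{\tau+j}=c_jZ_\tau+O(n^{2\delta})$ and $Y_\tau=Z_\tau+O(n^{2\delta})$. So $Y_{\tau+j}/Y_\tau=c_j+O(n^{3\delta-1/\alpha})$. This holds in a majority of the blocks, and hence for the median. The lags $j>B$ are handled by (C2). ∎

From now on we work on the event of Lemma 3.2. It is determined by the end of the pilot blocks, and on it $\|\tilde c\|_2\le C$. Note also that $\tilde c_0=1$.

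**Lemma 3.3.** Let $|u|\le n^{-\delta}$, let $A,A'$ be bounded, and let $|A-A'|\le Cn^{-\delta}$. Then

$$\sum_lg_l\exp(A\lambda_l^{\hat\alpha}-A'\lambda_l^\alpha)\frac{\sin\lambda_lu}{\lambda_l}=u+O(n^{-k\delta}).\tag{3.4}$$

Consequently, if $n^\eta\le T\le n^{1/\eta}$ and $|u|\le Tn^{-\delta}$, then

$$\psi_T(u)=u+O(n^{-3}),\qquad\int\psi_T(z+u)\,P(Z_0\in dz)=u+O(n^{-3}).\tag{3.5}$$

**Proof.** The $g_l$ are bounded smooth functions of $\hat\alpha\in[\eta,2]$, and $\sum g_l\lambda_l^\gamma=Q(2^{-\gamma})$. The argument of the exponential is $O(n^{-\delta})$. Expand the exponential to degree $k$ and the sine to degree $2k+1$. The remainder is $O(n^{-k\delta})$, and the leading term is $uQ(1)=u$.

Every other term is a bounded multiple of $Q(2^{-\gamma})$ with $\gamma=i_1\hat\alpha+i_2\alpha+2j$. Here $i=i_1+i_2\le k$, $j\le k$ and $(i,j)\ne(0,0)$. The point $2^{-\gamma}$ lies within $O(n^{-\delta})$ of $2^{-i\hat\alpha-2j}$, which is a root of $Q$ of multiplicity at least $k$. This proves (3.4).

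For (3.5), use $E\sin\lambda(Z_0+u)=e^{-(\sigma\lambda)^\alpha}\sin\lambda u$. Apply (3.4) to $u/T$, with $A=0$ and with $A'=0$ or $A'=(\sigma/T)^\alpha$. Finally, $Tn^{-k\delta}\le n^{-3}$. ∎

In any pass of Step 3, the prediction error $X_t=Y_t-Z_t-p_t$ is $\mathcal F_{t-1}$-measurable. For $t\in I$ we have

$$\zeta_t:=Z_t-\hat Z_t=\psi_T(Z_t+X_t)-X_t,$$

and we put $\zeta_t=0$ outside $I$. Define the martingale differences

$$\xi_t=\big[\psi_T(Z_t+X_t)-E\{\psi_T(Z_t+X_t)\mid\mathcal F_{t-1}\}\big]1(|X_t|\le Tn^{-\delta}).$$

Since $|\psi_T|\le CT$ and $|\psi_T'|\le C$, (3.5) gives

$$|\xi_t|\le C\min(|Z_t|,T)+Cn^{-3}.\tag{3.6}$$

In view of (3.1), the bound (3.2) applies to $\xi_t$.

**Lemma 3.4.** W.h.p., in every pass and for all $t\in I$, we have $|X_t|\le Tn^{-\delta}$ and $\zeta_t=\xi_t+O(n^{-3})$.

**Proof.** The second assertion follows from the first and (3.5). In the first pass, $\max|X_t|\preceq n^{1/\alpha}$ by Lemma 3.1, which suffices. Assume the assertions for the pass at level $T$. If $I=(t_1,t_2]$, then $U_t=(\tilde c*\zeta)_t+D_t$, where

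$$D_t=m(t/n)+\sum_{u\le t_1}c_{t-u}Z_u+\sum_{u\in I}(c-\tilde c)_{t-u}Z_u.\tag{3.7}$$

Apply Lemma 3.1 conditionally on the pilot data. The last sum is $\preceq n^{3\delta}(|I|/n)^{1/\alpha}$ uniformly in $t$. With (3.3), this gives $\max|D_t|\preceq n^{3\delta}\le Tn^{-4\delta}$.

Put $\zeta_t'=\zeta_t1(|Z_t|>Tn^{-12\delta})$. By (3.1), the probability that $\zeta'$ is not sparse is at most

$$Cn\{\ell(Tn^{-12\delta})^{-\alpha}\}^{k+1}\le Cn^{1+(32\delta-\alpha\eta)(k+1)}\to0.$$

By (3.6), $|\zeta_t-\zeta'_t|\le CTn^{-12\delta}$. Define

$$F_t=D_t+\sum_{j>\ell}\tilde c_j\zeta_{t-j}+\sum_{j=1}^\ell\tilde c_j(\zeta-\zeta')_{t-j}.$$

We have $\sup_{j>\ell}|\tilde c_j|\le Cn^{-4\delta}$ and $T^{-\alpha/2}\le n^{-4\delta}$. So (3.2) bounds the first sum by $\preceq Tn^{-4\delta}$. The second sum is at most $C\ell Tn^{-12\delta}$ in modulus. Hence $\max|F_t|\preceq Tn^{-4\delta}$. Since

$$U_u-\sum_{j=0}^\ell\tilde c_j\zeta'_{u-j}=F_u+\zeta_u-\zeta_u',$$

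w.h.p. the restriction of $\zeta'$ to $u<t$ satisfies (2.2) for every $t$. In particular, $z^{(t)}$ exists.

Let $y_u=\zeta'_u-z_u^{(t)}$ for $u<t$. Then $|\sum_{j=0}^\ell\tilde c_jy_{u-j}|\le2Tn^{-3\delta}$. Split the support of $y$ into maximal runs whose successive gaps are at most $\ell$. A run has at most $2k$ points, since otherwise $2k+1$ points of the union of two sparse supports would lie among $2k\ell+1$ consecutive integers. Solving successively within each run, and using $\tilde c_0=1$, we obtain

$$|y_u|\le2(1+C)^{2k}Tn^{-3\delta}.$$

The prediction error of the next pass equals $F_t+\sum_{j=1}^\ell\tilde c_jy_{t-j}$, and this sum has at most $2k$ nonzero terms. W.h.p. the error is therefore at most $CTn^{-3\delta}\le(Tn^{-\delta})n^{-\delta}$ in modulus, for all $t$. This completes the induction. ∎

Henceforth $T=n^\eta$, and $\zeta$, $\xi$ refer to the last pass. Put $V=\|v\|_2$. By (C2), $|v_i|\le Ci^{-\beta}$ for $i>2N$, and $|v_i|\le CN^{-1}\sum_{j\le3N}|c_j|$ otherwise. Also $v_i=0$ for $i<-N$. Hence

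$$V\le CN^{-\theta}\quad(\beta\ne1),\qquad V\le CN^{-\theta}\log N\quad(\beta=1).\tag{3.8}$$

**Lemma 3.5.** Let $\Delta=(\hat v_i-v_i)_{|i|\le M}$. Then $M^{1/\alpha-1/2}\|\Delta\|_2=O_p(R_n)+o_p(V)$.

**Proof.** Let $\tau_0$ maximise $|Z_t|$ over the middle third of $I_1$. Divided by $n^{1/\alpha}$, the two largest moduli there converge in law to almost surely distinct positive variables. As $\max|\zeta_t|\le CT=o(n^{1/\alpha})$ w.h.p., we have $\hat\tau=\tau_0$ w.h.p., and $n^{1/\alpha}/|Z_{\tau_0}|=O_p(1)$. Write $\|\cdot\|_G$ for the Euclidean norm on $G=\{t:|t-\tau_0|\le2M\}$.

We first bound the design from below. Given $\tau_0$, the other moduli are stochastically dominated by independent copies of $|Z_0|$. So

$$\sum_{0<|u-\tau_0|\le3M}Z_u^2=O_p(M^{2/\alpha}).$$

Put $f_u=\{Z_u1(u\ne\tau_0)-\zeta_u\}1(|u-\tau_0|\le3M)$. By Bernstein's inequality for trigonometric polynomials, the supremum of $|\sum f_ue^{i\lambda u}|$ is at most twice its maximum over $n$ equally spaced frequencies. Apply Hoeffding's inequality to the $Z$ part, given the moduli. Apply (3.2) to the $\zeta$ part, for all possible values of $\tau_0$. This gives

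$$\sup_\lambda\Big|\sum f_ue^{i\lambda u}\Big|\preceq M^{1/\alpha}+T\sqrt M,$$

so the supremum is $o_p(n^{1/\alpha})$. By Parseval's identity, uniformly over $d$ supported in $[-M,M]$,

$$\|d*\hat Z-Z_{\tau_0}d_{\cdot-\tau_0}\|_G\le o_p(n^{1/\alpha})\|d\|_2.$$

For a polynomial $q$ of degree less than $s$, $\|q\|_G$ is at most $C$ times its norm on $\{M<|t-\tau_0|\le2M\}$, where $d_{\cdot-\tau_0}$ vanishes. Hence $|Z_{\tau_0}|\|d\|_2\le C\|Z_{\tau_0}d_{\cdot-\tau_0}+q\|_G$. It follows that w.h.p.

$$|Z_{\tau_0}|\,\|d\|_2\le C\|d*\hat Z+q\|_G\quad\text{for all such }d,q.\tag{3.9}$$

By Taylor's theorem there is a polynomial $q_0$ of degree less than $s$ with $|\bar m_t-q_0(t)|\le C(M/n)^s$ on $G$. The residual of Step 4 at $((v_i)_{|i|\le M},q_0)$ is

$$e_t=\{\bar m_t-q_0(t)\}+\sum_{|i|\le M}v_i\zeta_{t-i}+\sum_{i>M}v_iZ_{t-i}.$$

The middle term is uniformly $\preceq TV$ by (3.2). Given the moduli, which determine $G$, the last term has second moment at most

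$$CM^{-2\beta}\sum_{|u|\le n}Z_u^2+C\sum_{u<-n}|u|^{-2\beta}Z_u^2=O_p(n^{2/\alpha}M^{-2\beta}).$$

Therefore

$$\|e\|_G=\sqrt M\,O_p\{(M/n)^s+TV\log^Cn+n^{1/\alpha}M^{-\beta}\}.$$

The vector $\Delta*\hat Z+\hat q-q_0$ is an orthogonal projection of $e$. So (3.9) gives $\|\Delta\|_2=O_p(n^{-1/\alpha})\|e\|_G$. The lemma follows, since $(M/n)^{1/\alpha}T\le n^{-\eta/2}$. ∎

**Lemma 3.6.** Under (C3), $X_t^*=Y_t-Z_t-p_t^*$ satisfies $\max|X_t^*|\le n^{-3\delta}$ w.h.p. Also $|\hat A-\sigma^\alpha|\le n^{-\delta}$ w.h.p.

**Proof.** The filter $(a1_{[0,M]})*(\iota-M^{-1}1_{[1,M]})$ is admissible in Step 5 for large $n$. Hence

$$\|\hat a*\tilde c-\iota\|_2\le C(M^{-1/L}+M^{-1/2}+\|\tilde c-c\|_2)\le n^{-4\delta}/T.$$

By (3.7) and (3.3), uniformly over $t\in I_2$ with $t>t_0-5M$,

$$|D_t-m(x)|\preceq(M/n)^{\min(s,1)}+M^{-\kappa}+n^{3\delta}(M/n)^{1/\alpha}\le n^{-4\delta}.$$

The definition of $p_t^*$ gives

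$$X_t^*=(\hat a*U)_t-\zeta_t=\{(\hat a*\tilde c-\iota)*\zeta\}_t+(\hat a*D)_t.$$

The first term is uniformly $\preceq n^{-4\delta}$ by (3.2). So is the second, because $\sum\hat a_j=0$ and $\|\hat a\|_1\le\log n$. The average that defines $\hat A$ is thus $e^{-\sigma^\alpha}+O_p(n^{-3\delta}+M^{-1/2})$, which proves the last claim. ∎

**Lemma 3.7.** We have

$$\hat m(x)-\bar m_{t_0}=\sum_iv_i\psi_T^\circ(Z_{t_0-i})+o_p(T^{1-\alpha/2}V)+O_p(R_n).$$

Under (C3),

$$\hat m^*(x)-\bar m_{t_0}=\sum_iv_i\psi^\circ(Z_{t_0-i})+o_p(V)+O_p(R_n).$$

**Proof.** By (2.3),

$$\hat m(x)-\bar m_{t_0}=\sum_{|i|\le M}v_i\zeta_{t_0-i}+\sum_{|i|\le M}\Delta_i\zeta_{t_0-i}-\sum_{|i|\le M}\Delta_iZ_{t_0-i}+\sum_{i>M}v_iZ_{t_0-i}.$$

The vector $\Delta$ is determined before $I_2$ begins. The second sum is therefore $O_p(T\|\Delta\|_2)$, and $T\le M^{1/\alpha-1/2}$. The third is conditionally stable with scale $\sigma\|\Delta\|_\alpha\le CM^{1/\alpha-1/2}\|\Delta\|_2$, by Hölder's inequality. The fourth is $O_p(M^{-\kappa})$. By Lemma 3.5 these three sums are $O_p(R_n)+o_p(V)$.

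For the first sum, note that

$$|\psi_T(z+u)-\psi_T(u)-\psi_T(z)|\le C(|u|/T)\min(|z|,T),$$
$$|\psi_T(z)-\psi_T^\circ(z)|\le Cn^{-\delta}\min(|z|,T).$$

Since $\psi_T^\circ$ is odd, the variables $\xi_t-\psi_T^\circ(Z_t)1(|X_t|\le Tn^{-\delta})$ are martingale differences. By these bounds, (3.5) and (3.1), their variances are at most $Cn^{-2\delta}T^{2-\alpha}$. By Lemma 3.4, we may replace $\zeta_t$ by $\psi_T^\circ(Z_t)$ at a cost $o_p(T^{1-\alpha/2}V)$. Adding the terms with $i>M$ costs $O_p(TM^{1/2-\beta})=O_p(M^{-\kappa})$. This proves the first expansion.

For $\hat m^*$ the same decomposition holds with $\zeta_t^*=\psi(Z_t+X_t^*;\hat A)-X_t^*$. For $|t-t_0|\le M$, consider the $\mathcal F_{t-1}$-measurable event

$$\{|X_t^*|\le n^{-\delta},\ |\hat A-\sigma^\alpha|\le n^{-\delta}\}.$$

On it, (3.4) with $A'=\sigma^\alpha$ gives $E(\zeta_t^*\mid\mathcal F_{t-1})=O(n^{-3})$. Also $\zeta_t^*=\psi^\circ(Z_t)+O(n^{-\delta})$ there. By Lemma 3.6 these events hold simultaneously w.h.p. The preceding argument now applies with bounded martingale differences, that is, with $T$ replaced by $1$. ∎

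For the lower bounds we take $\sigma=1$. Suppose a density has a square root with square integrable weak derivative. Then shifting independent variables with that density by a deterministic sequence $d$ changes their joint law by at most $C\|d\|_2$ in total variation. This follows from the subadditivity of the squared Hellinger distance. It applies to $\cos^2(\pi y/2)1(|y|\le1)$. It also applies to symmetric stable densities, whose Fisher information for location is finite (DuMouchel 1973).

We fix one base filter $c$.

- If $\beta<1$, take the coefficients of $(1-z)^{\beta-1}$, namely $c_j=\prod_{i=1}^j(1-\beta/i)$. The inverse has $a_j=O(j^{\beta-2})$.
- If $\beta>1$, take $c_j=b_0(1+j)^{-\beta}$ for $j\ge1$, with $b_0>0$ small. The Neumann series gives $\sum(1+j)^{(\beta-1)/2}|a_j|\le2$.
- If $\beta=1$, take $c=\iota$.

In each case $|c_j|\le(1+j)^{-\beta}$, and (C3) holds for large $L$.

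**Lemma 3.8.** The bound in Theorem 2.1(iv) holds with $\rho_1$ in place of $\rho$, even when the filter is known to be the base filter.

**Proof.** Let $h=n^{-\theta/(s+\theta)}$ and $N=nh$, so that $h^s=N^{-\theta}=n^{-\rho_1}$. Compare $m_0=0$ with $m_1(y)=b_1h^s\varphi\{(y-x)/h\}$, where $\varphi$ is smooth and compactly supported with $\varphi(0)=1$. Both satisfy (C1) if $b_1$ is small.

Put $\mu_t=m_1(t/n)$. Adding $\mu$ to the data is the same as adding $(a*\mu)_t$ to $Z_t$ for $1\le t\le n$. If $\beta\ge1$, then $\|a*\mu\|_2\le C\|\mu\|_2\le Cb_1$. If $\beta<1$, Parseval's identity and Hölder's inequality give

$$\|a*\mu\|_2\le\|\mu\|_2^\beta\,\|\mu-\mu_{\cdot-1}\|_2^{1-\beta}\le Cb_1h^sN^{\beta-1/2}=Cb_1.$$

For small $b_1$ the two laws of the data are within $1/4$ in total variation. Under one of them, any estimator errs by at least $b_1h^s/2$ with probability at least $3/8$. ∎

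**Lemma 3.9.** The bound in Theorem 2.1(iv) holds with $\rho_2$ in place of $\rho$.

**Proof.** We perturb the filter and hide the effect of the perturbation in a random trend. Let $M=\lceil n^{(s+1/\alpha)/(s+\beta)}\rceil$ and $H=M/n$. Then $M^{-\beta}H^{-s}\le n^{-1/\alpha}$ and $M^{-\kappa}\asymp n^{-\rho_2}$. Take a smooth $\varphi\not\equiv0$ supported in $[1,2]$, and put $e_j=b_1M^{-\beta}\varphi(j/M)$. For small $b_1$, the filter $c+e$ satisfies (C2). Define

$$f(y)=b_1M^{-\beta}H^{-s}\sum_{|u|\le n}\varphi(y-u/M)Z_u,\qquad g(y)=H^sf(y/H).$$

Then $g(t/n)=(e*Z)_t$ for $1\le t\le n$. Let $S=\lceil s\rceil+2$ and $\|f\|_{(S)}^2=\sum_{j\le S}\int|f^{(j)}|^2$. Taking expectations given the moduli and using Lemma 3.1, we get $\|f\|_{(S)}=b_1O_p(1)$, where the last factor does not depend on $b_1$.

Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(y-i)^2=1$. Let $\phi_1,\phi_2,\dots$ be the real orthonormal trigonometric basis of period 2, in order of frequency. Expanding each $\chi(\cdot-i)f$ in a Fourier series gives

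$$f=\sum_{i,l}f_{il}\,\chi(\cdot-i)\phi_l,\qquad\sum_{i,l}l^{2S}f_{il}^2\le C\|f\|_{(S)}^2.$$

Let the $\Theta_{il}$ have density $\cos^2(\pi y/2)$ on $[-1,1]$, independently of each other and of $Z$. Put

$$F=b_2\sum_{i,l}l^{-S}\Theta_{il}\,\chi(\cdot-i)\phi_l,\qquad m(y)=H^sF(y/H).$$

The derivatives of $F$ of orders $0,\dots,\lceil s\rceil$ are bounded by $Cb_2$. Fix $b_2$ so small that $m$ always satisfies (C1).

Given $Z$, adding $g$ to $m$ shifts $\Theta_{il}$ by $l^Sf_{il}/b_2$. The total variation distance between the laws of $(m+g,Z)$ and $(m,Z)$ is therefore at most $E\min(1,C\|f\|_{(S)}/b_2)$. Fix $b_1$ so small that this is at most $1/8$.

The variable $g(x)$ is symmetric stable with scale asymptotic to $b_1M^{-\kappa}(\int|\varphi|^\alpha)^{1/\alpha}$. So for small $b$ and $r=bn^{-\rho_2}$, we have $P(|g(x)|>2r)\ge7/8$ for large $n$.

Let $\pi_n$ be the supremum of $P(|\tilde m-m(x)|>r)$ over the class. Apply $\tilde m$ to the data

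$$Y_t=m(t/n)+\{(c+e)*Z\}_t=(m+g)(t/n)+(c*Z)_t.$$

The first representation gives $P(|\tilde m-m(x)|>r)\le\pi_n$. The second, with the total variation bound, gives $P(|\tilde m-m(x)-g(x)|>r)\le\pi_n+1/8$. One of these two events must occur when $|g(x)|>2r$. Hence $7/8\le2\pi_n+1/8$, that is, $\pi_n\ge3/8$. ∎

**Proof of Theorem 2.1.** The bias is $\bar m_{t_0}-m(x)=O(h^s+n^{-\min(s,1)})$. By (3.1), the leading sums in Lemma 3.7 are $O_p(T^{1-\alpha/2}V)$ and $O_p(V)$ respectively. The stated bandwidths satisfy (2.1), and

$$h^s\asymp N^{-\theta}\asymp n^{-\rho_1},\qquad R_n\le C(n^{-\rho_2}+h^{s+1/\alpha}).$$

Parts (i) and (ii) now follow from (3.8), on taking $\eta_0\le\rho_1-\rho_2$ when $\rho_2<\rho_1$.

For (iii), w.h.p. the pairs $(N,M)$ in Step 6 belong to a deterministic set of bounded cardinality satisfying (2.1). So Lemma 3.7 applies to them. Let $r\le\rho$ be a grid point. Then $h^s\le Cn^{-r}$ and $N^{-\theta}\le n^{-\rho_1}$. By Lemma 3.2, w.h.p.

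$$(M/n)^{s+1/\alpha}\le Cn^{-r},\qquad r'\le\frac{\rho_2}{s+1/\alpha}+2\eta.$$

Since $\kappa\{1-\rho_2/(s+1/\alpha)\}=\rho_2$, the second inequality gives $M^{-\kappa}\le n^{2\kappa\eta-\rho_2}$. Thus w.h.p. $|\hat m_r-m(x)|\le n^{\sqrt\eta-r}$ for all grid points $r\le\rho$.

Let $r_*$ be the largest of these points. As $\rho\le s/(2s+1)$, we have $r_*\ge\rho-\eta$. On the event just described $\hat r\ge r_*$, and so

$$|\check m(x)-m(x)|\le3n^{\sqrt\eta-r_*}=O(n^{2\sqrt\eta-\rho}).$$

Part (iv) follows from Lemmas 3.8 and 3.9. ∎

**Proof of Theorem 2.2.** Taylor's theorem gives

$$\bar m_{t_0}=m(x)+\tfrac12h^2\sigma_0^2\ddot m(x)+o(h^2)+O(n^{-1}).$$

If $\beta>1$, then

$$\Big\|v-\Big(\sum c_j\Big)w\Big\|_2\le\sum_j|c_j|\,\|w_{\cdot-j}-w\|_2=o(N^{-1/2})$$

by dominated convergence. If $\beta<1$, then

$$N^\beta v_{\lfloor Ny\rfloor}\to b_0\int_{u>-y}K(u)(u+y)^{-\beta}du,$$

and the left side is dominated by the square integrable function $C(1+|y|)^{-\beta}$. In both cases $V\sim\nu N^{-\theta}$ with $\nu>0$, and $\max|v_i|\le CN^{-1/2}V$.

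Because $Q(1)=1$, the functions $\psi^\circ$ and $\psi_1^\circ$ are nonzero finite sums of sines. Hence $0<\omega<\infty$. The density of $Z_0$ is bounded by, and at infinity asymptotic to, positive multiples of $|z|^{-1-\alpha}$. By dominated convergence, $\omega_n^2/T^{2-\alpha}$ tends to a positive multiple of $\int\psi_1^\circ(z)^2|z|^{-1-\alpha}dz$, which is positive and finite.

The leading sums in Lemma 3.7 have independent centred terms, and their variances are $\omega_n^2V^2$ and $\omega^2V^2$. After standardisation every term is bounded by $CT^{\alpha/2}N^{-1/2}\to0$, so Lindeberg's theorem applies. The remainders are negligible by the assumptions on $h$ and $R_n$. ∎
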